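# Collaborative Attributed Graph Clustering without Local Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-means clustering of $n$ graph nodes whose features are split among $L$ participants. The guarantee of Zhang et al. for this setting requires every participant's data to be clusterable on its own, and its error grows linearly with $L$.

We remove all local assumptions. Under global center separation with constant $c$, if $b$ nodes violate the global proximity condition, our protocols misclassify only $O(b/(c^2k))$ of the other nodes. This is optimal up to a constant and also improves the centralized theorem of Awasthi and Sheffet. For two clusters, we determine the separation that deterministic protocols need. In spectral units, squared separation $L+O(1)$ allows communication linear in $n$, whereas squared separation below $L$ forces $\Omega(n^2)$ bits.

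**Index Terms:** attributed graph clustering, k-means, collaborative learning, communication complexity

## 1 Introduction

Attributed graphs describe users, documents or accounts together with their relations. Several organizations often know the same graph but hold different attributes of its nodes. Clustering their joint data may reveal groups that none of them can see alone, so a useful guarantee should depend only on the joint data.

Ding et al. [1] approximate the $k$-means cost of such vertically partitioned data by intersecting local clusterings. Later work uses coresets [2], consensus on labels [3] and pruning [4]. Our concern is the number of misclassified nodes. In the centralized setting, Kumar and Kannan [5] bound this number under a deterministic proximity condition. Awasthi and Sheffet [6] improve the bound to $b+O(c^{-4})n$, where $b$ counts the nodes violating their proximity condition and $c$ is the separation constant.

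The closest work is that of Zhang et al. [7], who analyze an intersection protocol called kCAGC. Their Theorem 1 assumes global center separation, local center separation at every participant, and a strengthened global proximity condition at every node. If each participant has $\epsilon n$ locally bad nodes, it bounds the number of errors by $(L\epsilon+O(Lc^{-4}))n$.

We use local clusters only to compress the data. We then refine a joint clustering by a Lloyd iteration that tests groups of nodes before averaging them. Our contributions are the following.

- **No local assumptions.** We replace the bound of [7] by $(1+O(1/(c^2k)))\,b$ (Theorems 1 and 2). The hypotheses of [7] imply $b=0$, so under them we obtain exact recovery for every $\epsilon$.
- **An optimal error term.** The additive term $O(c^{-4})n$ of [6] becomes $O(b/(c^2k))$. This is always $O(c^{-4}n/k)$, and no algorithm improves its order (Theorem 3).
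- **Linear communication.** When $L\le c^2k/2$, a randomized protocol uses $O(nL^2\log(kL))$ bits over all rounds. For comparison, directly encoding the intersections that kCAGC distributes takes $O(nL^2\log k)$ bits with $k$ local clusters.
- **A sharp threshold.** Our deterministic protocol needs squared separation $c^2k+L$. The term $L$, including its coefficient, is necessary for deterministic subquadratic communication (Theorem 4).

## 2 Preliminaries

### 2.1 k-means clustering for attributed graphs

As in [7], each participant first applies a common graph filter to its own features. We write $X=[X^1,\dots,X^L]\in\mathbb R^{n\times m}$ for the filtered data and $X_i$ for its $i$th row. A superscript $l$ denotes the block held by participant $\mathcal P_l$.

For matrices, $\|\cdot\|$ is the spectral norm, and $\operatorname{opt}(A)$ is the optimal $k$-means cost of the rows of $A$. Following [6], we use a 10-approximation algorithm for $k$-means, which we take to be deterministic. Any constant factor would serve.

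### 2.2 Communication

Participant $\mathcal P_L$ coordinates. In order to count bits, we assume that the features have been scaled to integers of magnitude at most $\Gamma$. All upper bounds on bits omit an additive $\operatorname{poly}(k,L,\log(nm\Gamma))$ term.

An integer vector of length $N$, with $\ell_1$-norm at most $M$ and at most $j\le N$ nonzero entries, can be sent with

$$O\big(j\log(2+(N+M)/j)\big)\le O\big(\sqrt{j(N+M)}\big)\tag{1}$$

bits, since there are at most $\sum_{i\le j}2^i\binom Ni\binom Mi$ such vectors.

A *test* compares a sum of nonnegative local terms with a public threshold. By capping and rounding its term, each participant needs only $O(\log 2L)$ bits. The answer is correct unless the sum is within 1% of the threshold.

## 3 The Proposed Methods

### 3.1 Problem Statement

A *target* is a partition $T_1,\dots,T_k$, with $k\ge2$, sizes $n_p$ and means $\mu_p$, in which no node is strictly closer to another mean than to its own. Every optimal $k$-means partition qualifies. Let $z(i)$ be the target label of node $i$, and let $C$ have rows $\mu_{z(i)}$. Put

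$$E=X-C,\qquad \sigma=\|E\|,\qquad d_{pq}=\|\mu_p-\mu_q\|,\qquad h_{pq}=\sqrt{1/n_p+1/n_q}.$$

We exclude the trivial case $X=C$, so integrality gives $\sigma^2\ge1/2$. The participants know $k$ but no other parameter of the target. Errors are counted after renaming the output clusters.

Intersections of local clusters are not enough for exact recovery. Let $L=k=2$, with one feature and two local clusters per participant. Place $N$ nodes at $(0,0)$, $N$ nodes at $(10,10)$, and one node at each of $(6,0)$ and $(10,4)$. The last two nodes belong to different target clusters, yet both participants group them together.

As $N\to\infty$, all global and local residual norms stay bounded. Every separation and margin required in [7] therefore tends to zero, while the actual ones tend to positive constants. The hypotheses of [7, Theorem 1] thus hold with $\epsilon=0$, but kCAGC makes an error. The exact-recovery clause of that theorem needs a different protocol.

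### 3.2 Basic method

To *compress* a matrix $A\in\mathbb R^{n\times w}$, its owner computes a 10-approximate clustering, of cost $\phi$. It takes the largest power of two $\eta$ with $nw\eta^2\le(\phi/10+1)/L^2$. It sends the labels, together with the centers and residuals rounded to multiples of $\eta$. These define an approximation $\tilde A$.

**Protocol 1 (initialization).**

1. Each $\mathcal P_l$ computes the matrix $V_l$ of the top $k$ right singular vectors of $X^l$, padding $X^l$ with zero columns if necessary. It compresses $Y^l=X^lV_l$.
2. $\mathcal P_L$ computes a best rank-$k$ approximation $Z$ of $\tilde Y=[\tilde Y^1,\dots,\tilde Y^L]$ in Frobenius norm.
3. $\mathcal P_L$ announces a 10-approximate clustering $S_1,\dots,S_k$ of $Z$.

Let $a(i)$ be the resulting label of node $i$, let $\nu_p^0$ be the mean of $X$ over $S_p$, and put $R_i=X_i-\nu^0_{a(i)}$. The participants compute once

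$$\hat n_p=|S_p|,\qquad \hat h_{pq}^2=1/\hat n_p+1/\hat n_q,\qquad \hat d_{pq}^2=\|\nu_p^0-\nu_q^0\|^2.$$

They round $\max_l\|R^l\|$ and $c_1(k+L)$ up to powers of two $\omega$ and $\rho$, where $c_1$ is a large absolute constant. They set $s=\omega/\rho$ and $\bar s=\omega\rho$.

For current centers $\nu_1,\dots,\nu_k$, write

$$F_i(r,q)=\|X_i-\nu_q\|^2-\|X_i-\nu_r\|^2.$$

An *evaluation*, implemented in Section 3.3, gives $\mathcal P_L$ labels $r(i)$ and numbers $G_{iq}\ge0$ such that

$$|G_{iq}-F_i(r(i),q)|\le G_{iq}/2+\sigma^2/n\qquad(q\ne r(i)).\tag{2}$$

**Protocol 2 (refinement).** In round 0, evaluate $\nu^0$ and announce the sets

$$K_r=\{i:\ r(i)=r,\ \ G_{iq}\ge\hat d_{rq}^2/4\ \text{ for all }q\ne r\}.$$

Let $\nu_r^1$ be the mean of $K_r$. In round $t=1,2,\dots$, do the following.

1. Evaluate $\nu^t$ and put $\gamma_i=\min_{q\ne r(i)}G_{iq}/(\hat h_{r(i)q}\hat d_{r(i)q})$. The *level* of $i$ is the least power of two in $[s,\bar s]$ that is at least $\gamma_i$, or $\bar s$ if there is none. Announce all labels and levels.
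2. For each nonempty group $H_{r,g}$ of nodes with label $r$ and level $g$, let $v_{r,g}=\sum_{i\in H_{r,g}}(X_i-\nu_r^t)$. Accept the group if a test reports $\|v_{r,g}\|^2\le150g^2|H_{r,g}|$.
3. With $U_r=\{i:r(i)=r\}$, set
$$\nu_r^{t+1}=\nu_r^t+\frac1{|U_r|}\sum_{g:\ H_{r,g}\text{ accepted}}v_{r,g}.$$
4. Stop and output $U_1,\dots,U_k$ if $k^{t-1}\ge n$, or if a test reports
$$\sum_r\hat n_r^2\|\nu_r^{t+1}-\nu_r^t\|^2>\bar s^2nk^{1-t}.$$

Each participant stores and updates only its own block of the centers.

### 3.3 Optimized method

#### 3.3.1 Intuition

Only $O(n)$ of the $nk$ comparisons between a node and a competing center can be close, so coarse estimates settle the rest. Moreover, Protocol 2 continues only while the movement of the centers stays below a geometrically decreasing bound. Late rounds can therefore reuse almost all earlier messages.

#### 3.3.2 Compressed evaluation

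For $i\in S_a$ and $q\ne a$, participant $\mathcal P_l$ computes

$$x^l_{iq}=\frac{16L\langle R_i^l,\nu_q^l-\nu_a^l\rangle}{\hat d_{aq}^2},\qquad y^l_{iq}=\frac{2nL\,F_i^l(a,q)}{s^2},$$

where $F_i^l$ is its contribution to $F_i$. It maintains integers $\bar x^l_{iq}$ and $\bar y^l_{iq}$ within distance 1 of these values.

Let $t_0=\lceil c_2\log(kL)/\log k\rceil$, where $c_2$ is a large absolute constant. Through round $t_0$, the participant rounds to the nearest integer. In a round $t>t_0$, it keeps the previous integer if that is within $1-1/t$ of the new value, and otherwise rounds afresh.

An evaluation has three steps.

1. The participants send $\bar x^l$. The coordinator sets $\tilde F_{iq}=\hat d_{aq}^2\big(1-\sum_l\bar x^l_{iq}/(8L)\big)$ and $\tilde F_{ia}=0$.
2. It *flags* the pairs $(i,q)$ with $q\ne a$ and $\tilde F_{iq}<\hat d_{aq}^2/2$. For these it requests $\bar y^l_{iq}$ and resets $\tilde F_{iq}=s^2\sum_l\bar y^l_{iq}/(2nL)$.
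3. It lets $r(i)$ be the first minimizer of $\tilde F_{iq}$ and sets $G_{iq}=\tilde F_{iq}-\tilde F_{i,r(i)}$.

After round $t_0$, all these messages, including flags, labels and levels, are sent as differences from the preceding round.

### 3.4 Theoretical analysis

**Definition 1.** The target is *$\lambda$-separated* if $d_{pq}\ge\lambda\sigma h_{pq}$ for all $p\ne q$. A node $i\in T_p$ is *good* if

$$D_{iq}:=\|X_i-\mu_q\|^2-\|X_i-\mu_p\|^2\ge\sigma h_{pq}d_{pq}\qquad\text{for all }q\ne p.$$

Otherwise it is *bad*. We write $b$ for the number of bad nodes.

The center separation assumption of [7] is $d_{pq}\ge c\sqrt k\,\sigma(n_p^{-1/2}+n_q^{-1/2})$, which implies $c\sqrt k$-separation. The proximity condition of [6] and the restricted proximity condition of [7] require a node, or its projection on the line through $\mu_p$ and $\mu_q$, to be closer to $\mu_p$ by at least $\sigma(n_p^{-1/2}+n_q^{-1/2})$. Factoring the difference of squares shows that either condition makes the node good.

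Below, $c_0$ is a sufficiently large absolute constant, which we do not optimize. The constants in $O(\cdot)$ do not depend on $c$.

**Theorem 1.** *Let $c\ge c_0$, and suppose the target is $\sqrt{c^2k+L}$-separated. Protocols 1 and 2 misclassify at most*

$$O\!\left(\frac{b}{c^2k+L}\right)$$

*good nodes. In particular, they recover the target exactly if $b=0$. They are deterministic and use $O(\log n)$ rounds and $O(nL(k+L)\log(kL))$ bits.*

*Proof sketch.* The local projections reduce each squared center distance by at most $L\sigma^2h_{pq}^2$ and do not increase $\sigma$. This is why $L$ enters additively.

During refinement, groups of level at least $\sigma/4$ are nearly pure and always pass their tests. Lower groups contain only bad nodes and nodes strongly correlated with the current center errors. Their accepted sums are controlled by a geometric series. The center error therefore contracts to a floor proportional to $b$, even though $\sigma$ is unknown. Appendix A gives the full proof.

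**Theorem 2.** *Let $c\ge c_0$. With public randomness, each of the following can be achieved with probability at least $0.9$.*

*(a) For a $\sqrt{c^2k+L}$-separated target, the error bound of Theorem 1, using $O(nL^2\log(kL))$ bits.*

*(b) For a $c\sqrt k$-separated target and any $L$, at most $O(b/(c^2k))$ misclassified good nodes, using $O(nL^2\log(kL)+nkL\log^3(nm\Gamma))$ bits.*

Under the hypotheses of [7, Theorem 1] with $c\ge\sqrt2c_0$, part (b) gives exact recovery for every $L$ and $\epsilon$. If $L\le c^2k/2$, so do Theorem 1 and part (a), applied with $c/\sqrt2$.

To compare with [6], let $Q$ be the projection onto the span of the means. For $\lambda\ge2$, a bad node satisfies $\|E_iQ\|^2\ge d_{pq}^2/16\ge\lambda^2\sigma^2/(4n)$ for some $q$. Since $\|EQ\|_F^2\le k\sigma^2$, we have $b\le4kn/\lambda^2$. Our bound on misclassified good nodes is therefore always $O(c^{-4}n/k)$.

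The next theorem shows that this bound has the right order, even for centralized algorithms.

**Theorem 3.** *For all integers $k,\lambda\ge2$ and $j\ge1$, there is a dataset with two $\lambda$-separated targets, each having at most $288\lambda^2j$ bad nodes, such that every clustering misclassifies at least $j$ good nodes of one of them.*

**Theorem 4.** *For every $L\ge2$ and $\varepsilon\in(0,1/2)$, there is $\alpha>0$ such that the following holds for all large $n$ and some $m\le n$. Every deterministic protocol using at most $\alpha n^2$ bits, in any number of rounds, misclassifies at least $(1/2-\varepsilon)n$ nodes of some $X\in\{\pm1\}^{n\times m}$ whose optimal 2-means partition is $\sqrt{L-\varepsilon}$-separated.*

Thus, for $k=2$ and fixed $L$, squared separation $L+2c_0^2$ allows accurate deterministic clustering with $O(n)$ bits. At $L-\varepsilon$, beating guessing requires $\Omega(n^2)$ bits. Appendices B and C prove Theorems 2–4.

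### 3.5 Security analysis

Our results concern accuracy and communication. The coordinator sees rounded local projections and rounded contributions to distances, which kCAGC does not reveal. We make no privacy claim, and the bit counts do not include the cost of hiding these messages cryptographically.

## 4 Conclusion

Global separation suffices for collaborative clustering with an error term that is optimal even for centralized algorithms. Deterministic protocols with subquadratic communication pay an additive $L$ in squared separation, and randomization removes it. Achieving the same bit counts while revealing only aggregates remains open.

## Appendix A. Proof for Theorem 1

The low-rank and matching arguments in A.1 are standard [8], [9]. Round 0 adapts the trimming step of [6]. Alternating between center errors and label errors follows [5] and [10], and the group test is motivated by resilience [11].

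Throughout, the target is $\lambda$-separated with $\lambda=c\sqrt\kappa$ and $k\le\kappa\le k+L$. Theorem 1 is the case $\kappa=k+L/c^2$. We drop the subscripts of $d$ and $h$ when the pair is clear, and we often use

$$\sigma^2/n\le\sigma hd/\lambda\le d^2/\lambda^2.$$

Section A.1 proves that, after renaming,

$$\sum_i d_{z(i)a(i)}^2=O(\kappa\sigma^2).\tag{3}$$

The remaining sections use only (3). They show that Protocol 2 misclassifies $O(b/\lambda^2)$ good nodes and sends $O(nL^2\log(kL))$ bits.

### A.1 Initialization

**Lemma 1.** *Compression gives $\|\tilde A-A\|_F^2\le(\operatorname{opt}(A)+1)/L^2$ and uses $O(n\log k+nw\log2L)$ bits.*

*Proof.* Each entry has error at most $\eta$, and $\phi\le10\operatorname{opt}(A)$. In units of $\eta$, the rounded residual has $\ell_1$-norm at most $2\sqrt{nw\phi}/\eta=O(nwL)$. Apply (1). ∎

**Lemma 2.** *Let $C'$ have rows $\mu'_{z(i)}$, where $d'_{pq}=\|\mu_p'-\mu_q'\|$ satisfies $d_{pq}'^2\ge kd_{pq}^2/(8\kappa)$. If $\|Z-C'\|_F^2=O(k\sigma^2)$, then every 10-approximate clustering of $Z$ satisfies (3).*

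*Proof.* Let $Z'$ be its matrix of assigned centers. Then

$$\psi:=\|Z'-C'\|_F^2\le(1+\sqrt{10})^2\|Z-C'\|_F^2=O(k\sigma^2).$$

For each $p$, some center lies within $\sqrt{\psi/n_p}$ of $\mu_p'$. Since $d_{pq}'^2\ge c^2k\sigma^2h_{pq}^2/8$, this distance is at most $d'_{pq}/4$ for every $q\ne p$. These $k$ centers are therefore distinct, and we name them accordingly.

A node of $T_p\cap S_q$ contributes at least $9d_{pq}'^2/16$ to $\psi$. Hence $\sum_i d'^2_{z(i)a(i)}\le2\psi$, which gives (3). ∎

Let $V=\operatorname{diag}(V_1,\dots,V_L)$ and $Y=XV$. Since $C^l$ has rank at most $k$, we have $\|X^l(I-V_lV_l^\top)\|\le\sigma$. Therefore $\|X(I-VV^\top)\|^2\le L\sigma^2$.

We can write $\mu_p-\mu_q=u^\top X$, where $u=\mathbf1_{T_p}/n_p-\mathbf1_{T_q}/n_q$ has norm $h_{pq}$. With $\lambda^2=c^2k+L$, this gives

$$\|(\mu_p-\mu_q)V\|^2\ge d^2-L\sigma^2h^2\ge(1-L/\lambda^2)d^2=kd^2/\kappa.\tag{4}$$

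Next, $\operatorname{opt}(Y^l)\le\|E^lV_l\|_F^2\le k\sigma^2$, so Lemma 1 gives $\|\tilde Y-Y\|_F^2\le2k\sigma^2$. The matrix $Z-CV$ has rank at most $2k$. By optimality of $Z$,

$$\|Z-CV\|_F^2\le2\langle Z-CV,\ EV+\tilde Y-Y\rangle\le4\sqrt{2k}\,\sigma\|Z-CV\|_F.$$

Lemma 2 with $C'=CV$ now proves (3). By Lemma 1, Protocol 1 costs $O(nkL\log2L)$ bits.

### A.2 Initial estimates and evaluation

For any list of pairs $p_i\ne q_i$, separation gives

$$\sum_i\left(\frac1{n_{p_i}}+\frac1{n_{q_i}}\right)\le\frac{\sum_i d_{p_iq_i}^2}{\lambda^2\sigma^2}.\tag{5}$$

In round $t$, put

$$\delta_r=\nu_r^t-\mu_r,\qquad\Psi_t=\sum_r n_r\|\delta_r\|^2,\qquad\Xi_t=\sum_r n_r^2\|\delta_r\|^2.$$

Let $R_{[a]}$ consist of the rows of $R$ in $S_a$.

**Lemma 3.** *The numbers $\hat n_p,\hat h_{pq},\hat d_{pq}$ are within a factor $1.1$ of $n_p,h_{pq},d_{pq}$. Moreover,*

$$\Psi_0=O(\kappa\sigma^2),\qquad\sum_a\|R_{[a]}\|^2=O(\kappa\sigma^2),\qquad4s<\sigma\le\bar s.$$

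*Proof.* By (3) and (5), $\sum_p|S_p\triangle T_p|/n_p=O(c^{-2})$. This handles $\hat n$ and $\hat h$.

Let $\Pi$ average rows within each $S_p$, and let $\Delta_i=\mu_{z(i)}-\mu_{a(i)}$. Then

$$\sum_p\hat n_p\|\nu_p^0-\mu_p\|^2=\|\Pi(E+\Delta)\|_F^2\le2k\sigma^2+2\|\Delta\|_F^2=O(\kappa\sigma^2).$$

This bounds $\Psi_0$ and gives $\|\nu_p^0-\mu_p\|=O(d_{pq}/c)$ for all $q\ne p$, which handles $\hat d$. Since $R=(I-\Pi)(E+\Delta)$, we have $\|R_{[a]}\|\le\sigma+\|\Delta_{[a]}\|_F$. Thus

$$\|R\|^2\le\sum_a\|R_{[a]}\|^2=O(\kappa\sigma^2).$$

For a bound in the other direction, let $i\in T_p\cap S_a$ with $a\ne p$. The node is at least as close to $\mu_p$ as to $\mu_a$, so

$$\|R_iQ\|\ge d_{pa}/2-\|\nu_a^0-\mu_a\|\ge d_{pa}/3.$$

Hence $\|\Delta\|_F\le3\sqrt k\|R\|$. The matrix $E$ is obtained by centering, within each target cluster, the rows $R_i+\nu^0_{a(i)}-\nu^0_{z(i)}$. It follows that

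$$\sigma\le\|R\|+2\|\Delta\|_F\le7\sqrt k\|R\|.$$

Finally, $\omega/2\le\|R\|\le\sqrt L\,\omega$, so a large enough $c_1$ gives $4s<\sigma\le\bar s$. ∎

**Lemma 4.** *If $\Psi_t=O(\kappa\sigma^2)$, the evaluation in round $t$ satisfies (2).*

*Proof.* For $i\in S_a$,

$$F_i(a,q)=\|\nu_a^0-\nu_q\|^2-\|\nu_a^0-\nu_a\|^2-2\langle R_i,\nu_q-\nu_a\rangle.\tag{6}$$

The first two terms together equal $(1+O(1/c))\hat d^2$, and coarse rounding contributes an error of at most $\hat d^2/8$. An unflagged estimate therefore has error at most $\hat d^2/4\le\tilde F_{iq}/2$. A flagged estimate has error at most $s^2/(2n)$.

Since $\tilde F_{i,r(i)}\le0$, either $r(i)=a$ or the pair $(i,r(i))$ is flagged. Also $G_{iq}\ge\tilde F_{iq}$. Subtracting the two estimates gives (2). ∎

### A.3 Accuracy of the refinement

We first record three estimates, valid whenever $\Psi_t=O(\kappa\sigma^2)$.

**Margins.** Define nonnegative numbers $e_i,f_i$ by

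$$e_i^2=\sum_r n_r\langle E_i,\delta_r\rangle^2,\qquad f_i^2=\sum_r n_r^2\langle E_i,\delta_r\rangle^2.$$

Then $\sum_i e_i^2\le\sigma^2\Psi_t$ and $\sum_i f_i^2\le\sigma^2\Xi_t$. For $i\in T_p$,

$$F_i(p,q)-D_{iq}=2\langle E_i,\delta_p-\delta_q\rangle-2\langle\mu_p-\mu_q,\delta_q\rangle+\|\delta_q\|^2-\|\delta_p\|^2.$$

Both $\|\delta_p\|$ and $\|\delta_q\|$ are at most $h\sqrt{\Psi_t}\le d$. By Cauchy–Schwarz,

$$|F_i(p,q)-D_{iq}|\le3\sqrt{\Psi_t}\,hd+2\min(he_i,\ h^2f_i).\tag{7}$$

**Rivals.** Call $q\ne p$ a *rival* of $i\in T_p$ if $F_i(p,q)\le d^2/2$. By (2), an incorrect label $r(i)$ is a rival.

Since $D_{iq}\ge d^2-2d\|E_iQ\|$, inequality (7) shows that a rival satisfies

$$d\le5\big(\|E_iQ\|+e_i/(\lambda\sigma)\big).$$

Choose one rival $q_i$ for each node in any set of nodes that have rivals. Squaring and summing gives $\sum_i d_{z(i)q_i}^2=O(k\sigma^2)$. By (5),

$$\sum_i\big(1/n_{z(i)}+1/n_{q_i}\big)=O(c^{-2}).\tag{8}$$

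**Sums.** If a set $K$ satisfies $\sum_{i\in K}d_{z(i)r}^2\le\sigma^2$, then

$$\Big\|\sum_{i\in K}(X_i-\mu_r)\Big\|\le2\sigma\sqrt{\min(|K|,\ |K\triangle T_r|)}.\tag{9}$$

Indeed, a signed sum of $j$ distinct rows of $E$ has norm at most $\sigma\sqrt j$, and $\sum_{i\in T_r}E_i=0$. This bounds $\sum_{i\in K}E_i$ by half the right side. The terms $\mu_{z(i)}-\mu_r$ contribute at most $\sigma\sqrt{|K\setminus T_r|}$, by Cauchy–Schwarz.

**Lemma 5.** $\Psi_1\le\sigma^2/c$.

*Proof.* Every node $i\in T_p\setminus K_p$ has a rival. If its label is wrong, take that label. Otherwise $G_{iq}<\hat d^2/4$ for some $q$, and (2) gives $F_i(p,q)\le3\hat d^2/8+\sigma^2/n\le d^2/2$. Thus (8) gives

$$\sum_r|K_r\triangle T_r|/n_r=O(c^{-2}).$$

If $i\in T_p\cap K_r$ with $r\ne p$, then $F_i(p,r)\le-\hat d^2/8+\sigma^2/n$, whereas $D_{ir}\ge0$. By (7), $2he_i\ge d^2/20$, so $d\le40e_i/(\lambda\sigma)$. The squared distances $d^2$ of these nodes sum to at most $1600\Psi_0/\lambda^2\le\sigma^2$.

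Now (9) gives $\|\nu_r^1-\mu_r\|\le4\sigma\sqrt{|K_r\triangle T_r|}/n_r$. Hence $\Psi_1=O(\sigma^2/c^2)\le\sigma^2/c$. ∎

Call a node *disturbed* if $f_i\ge\lambda\sigma^2/100$. The number $N_t$ of disturbed nodes in round $t$ satisfies

$$N_t\le10^4\,\Xi_t/(\lambda^2\sigma^2).\tag{10}$$

**Lemma 6.** *Let $t\ge1$ and $\Psi_t\le\sigma^2/c$. Every good undisturbed node is labeled correctly in round $t$, and*

$$\Psi_{t+1}\le\sigma^2/c,\qquad\Xi_{t+1}\le800\sigma^2(b+N_t).$$

*Proof.* Call a node *high* if its level is at least $\sigma/4$, and *low* otherwise. By Lemma 3, high nodes have $\gamma_i\ge\sigma/8$ and low nodes have $\gamma_i<\sigma/4$.

*Step 1: good undisturbed nodes are correct and high.* For such a node $i\in T_p$, inequality (7) gives $F_i(p,q)-\sigma^2/n\ge0.9\sigma hd$ for every $q\ne p$. By (2), its label is $p$ and $G_{iq}\ge0.6\sigma hd$. Hence $\gamma_i\ge\sigma/4$.

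*Step 2: few nodes are wrong or low.* Let $B$ be the set of nodes that are mislabeled or low, and put $\beta_r=|B\cap(T_r\cup U_r)|$. A correctly labeled low node has $G_{iq}<\sigma\hat h\hat d/4$ for some $q$, which is then a rival. For a mislabeled node, choose its label as the rival. Step 1 and (8) give

$$\sum_r\beta_r\le2(b+N_t),\qquad\sum_r\beta_r/n_r=O(c^{-2}).\tag{11}$$

In particular, $\beta_r\le n_r/2$ and $n_r/2\le|U_r|\le2n_r$.

*Step 3: high groups are accepted.* A high node $i\in T_p$ with label $r\ne p$ has $F_i(p,r)\le-\sigma hd/20+\sigma^2/n$. Since $D_{ir}\ge0$, inequality (7) gives $2he_i\ge\sigma hd/25$. Thus $d\le50e_i/\sigma$, and the squared distances $d^2$ of these nodes sum to at most $2500\Psi_t\le\sigma^2$.

So (9) applies to every set of high nodes with label $r$. For a high group $H=H_{r,g}$,

$$\|v_{r,g}\|\le2\sigma\sqrt{|H|}+|H|\,\|\delta_r\|\le3\sigma\sqrt{|H|}\le12g\sqrt{|H|}.$$

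The group therefore passes its test.

*Step 4: the update.* Every accepted group has $\|v_{r,g}\|\le13g\sqrt{|H_{r,g}|}$. The low levels sum to less than $\sigma/2$. Hence the accepted low groups with label $r$ contribute a vector $v$ of norm at most $7\sigma\sqrt{\beta_r}$.

Let $K$ be the set of high nodes with label $r$. The update reads

$$|U_r|(\nu_r^{t+1}-\mu_r)=\sum_{i\in K}(X_i-\mu_r)+|U_r\setminus K|\,\delta_r+v.$$

Both $|K\triangle T_r|$ and $|U_r\setminus K|$ are at most $\beta_r$. The first two terms thus have norms at most $2\sigma\sqrt{\beta_r}$ and $\sigma\sqrt{\beta_r}$. Consequently,

$$\|\nu_r^{t+1}-\mu_r\|\le20\sigma\sqrt{\beta_r}/n_r.$$

Both bounds now follow from (11). ∎

By induction, Lemmas 4 and 6 apply in every round $t\ge1$. Since $\lambda^2\ge c^2k$, inequality (10) gives $\Xi_{t+1}\le800\sigma^2b+\Xi_t/k$. Also $\Xi_1\le n\sigma^2/c$. Therefore

$$\Xi_t\le1600\sigma^2b+\sigma^2nk^{1-t}/c.\tag{12}$$

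Suppose the movement test stops the protocol in round $t$. Then $\sigma^2nk^{1-t}\le3(\Xi_t+\Xi_{t+1})$. By (12), $nk^{1-t}=O(b)$, so $\Xi_t=O(\sigma^2b)$ and $N_t=O(b/\lambda^2)$.

Otherwise the protocol stops with $k^{t-1}\ge n$, and $N_t=O((b+1)/\lambda^2)$. For $b\ge1$ this is $O(b/\lambda^2)$. For $b=0$ it is less than 1, so $N_t=0$.

By Lemma 6, the output misclassifies at most $N_t$ good nodes. This proves the error bound.

### A.4 Communication of the refinement

Write $\lesssim$ for an inequality that holds up to a fixed polynomial in $k$ and $L$. By Lemma 3, $\bar s\lesssim\sigma\lesssim s$ and $\|R_{[a]}\|\lesssim\sigma$.

Fix $a\ne q$ and put $w_{aq}=\|R_{[a]}\|^2/d_{aq}^2$. Separation and Lemma 3 give

$$w_{aq}=O(h_{aq}^{-2}),\qquad\sum_{a\ne q}w_{aq}\le\sum_a\|R_{[a]}\|^2\sum_q\frac{n_q}{\lambda^2\sigma^2}=O(n).$$

Since $\|\nu_q-\nu_a\|=O(d)$,

$$\sum_l\sum_{i\in S_a}(x^l_{iq})^2=O(L^2w_{aq}).$$

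A flagged pair has $\langle R_i,\nu_q-\nu_a\rangle>3\hat d^2/16$. So $O(w_{aq})$ pairs $(i,q)$ with $i\in S_a$ are flagged, and $O(n)$ pairs are flagged in total.

The blockwise form of (6) gives $|F_i^l(a,q)|=O\big(d^2(1+(x^l_{iq})^2)\big)$. Summed over all flagged pairs, this is $O\big(L^2\sum_{a\ne q}\|R_{[a]}\|^2\big)\lesssim\sigma^2$. The flagged part of $\bar y^l$ therefore has $\ell_1$-norm $\lesssim n$. The same holds for $\bar x^l$, the flags, the labels and the level indices.

**Rounds $t\le t_0$.** Nearest-integer rounding gives $|\bar x|\le4x^2$, so $\sum_l\|\bar x^l\|_1=O(L^2n)$. Apply (1) with $N=nk$, $M=\|\bar x^l\|_1+n$ and $j=\min(M,N)$. The coarse messages cost $O(nL^2\log k)$ bits in total.

Every other message has $O(n)$ nonzero entries and costs $O(n\log(kL))$ bits per participant. One round thus costs $O(nL^2\log k)$ bits, and these rounds together cost $O(nL^2\log(kL))$.

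**Rounds $t+1>t_0$.** Put $\theta^2=nk^{-t}$. The protocol did not stop in round $t$, so

$$\|\nu_a^{t+1}-\nu_a^t\|+\|\nu_q^{t+1}-\nu_q^t\|\lesssim\sigma h^2\theta.$$

The squared changes of $x^l_{iq}$, summed over $i\in S_a$, are therefore $\lesssim\sigma^4h^4\theta^2/d^4\le\theta^2$. By the blockwise form of (6), the squared changes of $y^l_{iq}$, summed over the $O(w_{aq})$ flagged nodes, are

$$\lesssim\frac{n^2}{\sigma^4}\big(w_{aq}d^2+\|R_{[a]}\|^2\big)\sigma^2h^4\theta^2\lesssim n^2h^4\theta^2.$$

A stored integer changes only if its real value moves by more than $1/(t(t+1))$. Hence $\lesssim t^4\theta^2$ coarse integers change. Using $\min(A,B)\le(A^2B)^{1/3}$, the number of flagged fine integers that change is

$$\lesssim\min\big(h^{-2},\ t^4n^2h^4\theta^2\big)\le t^{4/3}nk^{-t/3}.$$

A flag changes only when a corresponding coarse integer does. A node's label and level depend only on its coarse and flagged fine integers. Summing over $a,q,l$, each difference message has $\lesssim t^4nk^{-t/3}$ nonzero entries.

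By (1), the round costs $\lesssim t^2nk^{-t/6}$ bits. Finally,

$$\sum_{t\ge t_0}t^2k^{-t/6}=O(k^{-t_0/12})=O\big((kL)^{-c_2/12}\big).$$

For large enough $c_2$, all late rounds together cost $O(n)$ bits. The stopping rule allows $O(\log n)$ rounds. This proves Theorem 1. ∎

## Appendix B. Proof for Theorem 2

Only the initialization changes, so it suffices to establish (3). We use the standard techniques of sketched PCA [12] and subspace iteration [13].

We need the following case of [14, Theorem 4.6.1]. Let $\Phi$ have $N$ rows of independent uniform signs, and let $U$ have $j$ orthonormal columns. With probability at least $1-2e^{-u^2}$, all singular values of $\Phi U$ lie in

$$\sqrt N\pm O(\sqrt j+u).\tag{13}$$

**A common final step.** Suppose the participants hold the row blocks $W_l$ of a matrix $W$ with $O(k)$ orthonormal columns, such that

$$\|(\mu_p-\mu_q)W\|^2\ge kd_{pq}^2/(2\kappa).\tag{14}$$

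Let $\Omega$ be a public sign matrix with $w=O(\log k)$ columns, scaled by $w^{-1/2}$. By (13) with $j=1$ and a union bound, with probability at least $0.99$ it preserves at least half the length of every vector $(\mu_p-\mu_q)W$.

Both $\|EW\Omega\|_F^2$ and $\sum_l\|E^lW_l\Omega\|_F^2$ have expectation at most $\sigma^2\|W\|_F^2$. Both are therefore $O(k\sigma^2)$ with probability at least $0.98$.

Each participant compresses $A^l=X^lW_l\Omega$, and the coordinator clusters $Z=\sum_l\tilde A^l$. Since $\operatorname{opt}(A^l)\le\|E^lW_l\Omega\|_F^2$, Lemma 1 gives

$$\|Z-XW\Omega\|_F^2\le L\sum_l\frac{\operatorname{opt}(A^l)+1}{L^2}=O(k\sigma^2).$$

Lemma 2 with $C'=CW\Omega$ yields (3). This step costs $O(nL\log k\log2L)$ bits. It remains to construct $W$.

**Part (a).** Take $\kappa=k+L/c^2$, and let $V$ and $Y$ be as in A.1. By (13), a normalized sign matrix $\Phi$ with $O(kL)$ rows preserves all lengths in the column space of $Y$ within a factor 2, with probability at least $0.99$.

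The participants publish the blocks of $\Phi Y$, rounded with total Frobenius error at most $1/2\le\sigma$. This cost belongs to the omitted additive term. The published matrix has $(k+1)$st singular value at most $3\sigma$. Its top $k$ right singular vectors $W_0$ therefore satisfy $\|Y(I-W_0W_0^\top)\|\le8\sigma$.

For $W=VW_0$, the argument for (4) gives $\|(\mu_p-\mu_q)W\|^2\ge d^2-(L+64)\sigma^2h^2$. This implies (14).

**Part (b).** Take $\kappa=k$. Let $U$ contain the top $k$ left singular vectors of $X$, and let $\Theta$ be a public $n\times O(k)$ sign matrix. By (13), all $k$ singular values of $U^\top\Theta$ are at least 1 with probability at least $0.99$.

Using $XX^\top=\sum_lX^l(X^l)^\top$, the participants compute $(XX^\top)^j\Theta$ in exact integer arithmetic, for $j=O(\log n)$. Each then knows its block of $B=X^\top(XX^\top)^j\Theta$. After summing and publishing $B^\top B$, each knows its block of an orthonormal basis $W$ of the range of $B$. The cost is $O(nkL\log^3(nm\Gamma))$ bits.

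Let $s_i>2\sigma$ be a singular value of $X$, with right singular vector $v_i$. Then $i\le k$, because $s_{k+1}\le\sigma$. Choose $\xi$ with $\|\xi\|\le1$ such that $U^\top\Theta\xi$ is the $i$th coordinate vector. For a suitable $j=O(\log n)$,

$$\|s_i^{-2j}B\xi-s_iv_i\|\le\sigma4^{-j}\|\Theta\|\le\sigma/\sqrt k.$$

These singular directions together contribute at most $\sigma$ to $\|X(I-WW^\top)\|$, and the others contribute at most $2\sigma$. As in (4), $\|(\mu_p-\mu_q)W\|^2\ge d^2-9\sigma^2h^2$. This implies (14). ∎

## Appendix C. Proofs for the Lower Bounds

### C.1 Proof for Theorem 3

First let $k=2$. Put $\beta=144\lambda^2j$, let $1/\theta$ be a large integer, and set $x=4\lambda\theta\le1$ and $N=\beta/\theta^2-\beta-j$.

Let $T_1$ consist of $N$ nodes at $(x,0)$, $\beta$ nodes at $(0,1)$ and $j$ nodes at $(0,12\lambda)$. Let $T_2=-T_1$.

Comparing with the centers $(\pm x,0)$ gives $\sigma^2\le\|E\|_F^2\le8\beta$, so $\sigma h\le4\theta$. The mean $\mu_1=-\mu_2$ lies in $[x/2,x]\times[\theta^2,2\theta^2]$, so $x\le d\le3x$. The partition is thus $\lambda$-separated, and $\sigma hd\le48\lambda\theta^2$.

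For $i\in T_1$ we have $D_{i2}=4\langle X_i,\mu_1\rangle\ge0$. This margin is at least $48\lambda\theta^2$ at both $(x,0)$ and $(0,12\lambda)$. By symmetry, the partition is a target, and only the $2\beta$ nodes at $(0,\pm1)$ can be bad.

Reflection in the horizontal axis gives a second target on the same data with the same properties. Among the nodes just shown to be good, the two targets agree on $2N$ nodes and disagree on $2j$. They therefore differ on at least $2j$ of these nodes under every renaming. By the triangle inequality, every clustering differs from one of the targets on at least $j$ good nodes.

For $k>2$, add $k-2$ sufficiently distant singleton clusters. Rescaling makes the data integral. ∎

### C.2 Proof for Theorem 4

We find a transcript that is consistent with a well-separated instance whose clusters are unrelated to the output. Constants in this proof may depend on $L$, and entropies use natural logarithms.

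Fix a small $\eta>0$. By (13), there is $\beta\in(0,1)$ such that, for large $n$, a uniform sign matrix with $n$ rows and at most $\beta n+1$ columns has squared norm above $(1+\eta)n$ with probability at most $e^{-\beta n}$.

Give each participant $w=\lfloor\beta n/L\rfloor$ columns. For $S\subseteq[w]$, let $X_S$ collect the columns with indices in $S$ from all participants.

**Step 1: a column about which little is revealed.** Under a law $\mathbb P$, let $X$ be uniform. Let $\tau$ be the full transcript, including the output $y\in\{\pm1\}^n$. For large $n$, $H(\tau)=O(\alpha n^2)$. The inputs producing a given transcript form a product set, so the $X^l$ are independent given $\tau$.

Apply the chain rule along an independent uniformly random ordering of $[w]$. The entropy deficits are nonnegative and sum to $H(\tau)$. Hence some fixed position among the last $\lfloor\eta w\rfloor$ satisfies

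$$\phi:=nL\ln2-H(X_J\mid X_S,\tau,J,S)\le H(\tau)/\lfloor\eta w\rfloor,$$

where $J$ is the index at that position and $S$ is the set of earlier indices. Choosing $\alpha$ small makes $\phi/n$ as small as we wish.

Given $J$, the set $S$ is independent of $(X,\tau)$ and omits each other index with probability at most $\eta$. By conditional independence,

$$\phi=\sum_l\Big[n\ln2-H(X_J^l\mid\tau,J)+I(X_J^l;X_S^l\mid\tau,J,S)\Big].\tag{15}$$

**Step 2: planting a common column.** Marton's inequality [15] states that any law $P$ on $\{\pm1\}^n$ can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{n(n\ln2-H(P))/2}$.

Define a second law $\mathbb Q$. Draw $(\tau,J,S)$ as before, and draw an independent uniform $\zeta\in\{\pm1\}^n$. Independently for each $l$, draw $X_J^l$ given $\zeta$ using Marton's coupling for its law given $(\tau,J)$. Then draw the rest of $X^l$ from its $\mathbb P$-law given $(\tau,J,X_J^l)$.

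Each $X^l$ keeps its marginal law given $(\tau,J)$, so the resulting input still produces the transcript $\tau$. By (15) and concavity,

$$\mathbb E_{\mathbb Q}\|X_J-\zeta\mathbf1^\top\|_F^2\le4L\sqrt{n\phi/2}.\tag{16}$$

**Step 3: controlling the other columns.** Extend $\mathbb P$ by an independent uniform $\zeta$. The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ on $(\tau,J,S,\zeta,X_S)$ is

$$\sum_l I_{\mathbb Q}(\zeta;X_S^l\mid\tau,J,S)\le\phi,$$

by data processing and (15). Under $\mathbb P$, the matrix $[\zeta,X_S]$ is uniform. Data processing for the indicator of the following event gives

$$\mathbb Q\big(\|[\zeta,X_S]\|^2>(1+\eta)n\big)\le\frac{\phi+1}{\beta n}.$$

Let $A=[\zeta,X_{[w]\setminus\{J\}}]$. Condition on $(X,\zeta,J)$ and fix a top left singular vector $u$ of $A$. The columns omitted by $S$ carry an expected fraction at most $\eta$ of $\|u^\top A\|^2$. By Markov's inequality, $\|[\zeta,X_S]\|^2\ge(1-2\eta)\|A\|^2$ with conditional probability at least $1/2$. Hence

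$$\mathbb Q\left(\|A\|^2>\frac{1+\eta}{1-2\eta}\,n\right)\le\frac{2(\phi+1)}{\beta n}.\tag{17}$$

The vector $\zeta$ is independent of $y$. For small $\alpha$ and large $n$, (16) and (17) therefore give an outcome with

$$\|X_J-\zeta\mathbf1^\top\|_F\le\eta\sqrt n,\qquad\|A\|^2\le(1+O(\eta))n,\qquad|\langle\zeta,\mathbf1\rangle|,\ |\langle\zeta,y\rangle|\le\eta n.$$

For this outcome,

$$XX^\top=AA^\top-\zeta\zeta^\top+X_JX_J^\top\preceq(L-1)\zeta\zeta^\top+(1+O(\eta))nI.\tag{18}$$

**Step 4: the optimal partition.** Associate with each two-cluster partition a unit vector $u\perp\mathbf1$ that is constant on both clusters. Then $\|u^\top X\|=d_{12}/h_{12}$, and minimizing the 2-means cost is equivalent to maximizing this quantity.

The partition given by $\zeta$ has $\|u^\top X\|^2\ge\|u^\top X_J\|^2\ge(L-O(\eta))n$. The optimal partition therefore satisfies

$$d_{12}^2/h_{12}^2\ge(L-O(\eta))n.$$

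By (18), its vector $u$ has $\langle u,\zeta\rangle^2\ge(1-O(\eta))n$. If $\Pi$ averages within its clusters, then $\|(I-\Pi)\zeta\|^2=O(\eta n)$. Applying (18) again,

$$\sigma^2=\|(I-\Pi)X\|^2\le(1+O(\eta))n.$$

So the optimal partition is $\sqrt{L-O(\eta)}$-separated.

The signs of $\Pi\zeta$ differ from $\zeta$ on $O(\eta n)$ nodes. Since $\zeta$ is nearly balanced, these signs are not constant, and they label the optimal partition. Both $y$ and $-y$ differ from $\zeta$ on at least $(1-\eta)n/2$ nodes. The protocol thus misclassifies at least $(1/2-O(\eta))n$ nodes. Taking $\eta$ small enough proves the theorem. ∎
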